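# Multidimensional Contests beyond the Pure-Equilibrium Guarantee: Effort Bounds and Optimal Prize Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players with linear effort costs compete in $n\ge3$ simultaneous Tullock battles with discriminatory power $r\le1$, and a fixed prize is divided according to victories. Fan, Kuang, and Lu (2026) found the effort-maximizing rules for $r$ of order $1/n$, where every rule has a pure equilibrium. We also admit rules that have only mixed equilibria. Their tie-margin characterization of optimal identity-independent rules holds at every cost ratio for $r\le1.311\ldots/\sqrt{n+4}$, and this constant is best possible. For a fixed ratio of unequal costs and large $r^2n$, we find the exact optimum, which tie-margin rules generically miss. For identity-dependent rules, we bound effort in closed form for all $r\le1$. A headstart with a shared prize at a tied score attains the bound, except possibly when $1/2<r<1$ and the weaker player's expected number of victories at equal spending lies in $(1,2]$.

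## 1 Introduction

A sponsor who compares two firms on many technical criteria must decide how their records translate into rewards. A steep reward makes each comparison valuable, but it may also lead a firm to stay out or to randomize its investment. Which reward schedule generates the most effort once these responses are taken into account?

Fan, Kuang, and Lu (2026, henceforth FKL) solve the design problem when randomization cannot occur. With $n$ Tullock battles and discriminatory power $r\le1/\lceil n/2\rceil$, the best identity-independent rule is majority with a tie margin. With $r\le1/n$, the best identity-dependent rule is majority with a headstart. Above these bounds, pure equilibrium fails for some rules and cost ratios, and FKL leave the design problem open.

We bound effort in mixed equilibria without computing them. The bounds come from averaging the players' first-order conditions with suitable weights. They give three results for $n\ge3$ and $0<r\le1$.

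First, the tie-margin characterization holds at every cost ratio for $r\le1.311\ldots/\sqrt{n+4}$, and no larger constant works (Theorem 1). This range exceeds FKL's for every $n\ge5$. With 101 battles, the bound on $r$ rises from about $0.020$ to about $0.128$.

Second, we determine the identity-independent optimum when the cost ratio $\kappa>1$ is fixed and $r^2n$ is large (Theorem 2). Each player then spends exactly $\kappa/(4\kappa-2)$ of the prize, and tie-margin rules are generically suboptimal.

Third, we solve the identity-dependent problem in closed form outside one explicit band of parameters (Theorem 3). Inside the band, the formula remains an upper bound. The solution covers all cost ratios when $r\le1/2$ or $r=1$. An optimal rule adds one instrument to the headstart: an adjustable division of the prize at a tied score.

These results change the assessment of neutrality. With odd $n$ and $\kappa=2$, FKL find that identity independence costs nothing when $r\le1/n$. When $r^2n$ is large, it costs exactly one third of total effort.

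**Related literature.** The model, the reduction to uniform strategies, and the optimization over pure candidates are due to FKL. They build on Klumpp and Polborn (2006), who identify the transition from pure to mixed equilibrium under majority rule with equal costs. The closest subsequent work is Kuang and Lu (2026), who study equilibrium under a given identity-independent rule. For $r\le1$, they prove existence, equality of the players' expected expenditures, and invariance of expected outcomes across equilibria. We need these facts for identity-dependent rules too, so we include a short proof. We also use their deviation in which the stronger player copies the weaker one. Our contribution is the optimization over rules.

Several steps adapt ideas from one-dimensional contests. The scaling of effort once the weaker player earns nothing comes from Alcalde and Dahm (2010). Our argument at the bottom of the equilibrium supports follows Ewerhart (2017). Wang (2010) and Sahm (2022) optimize discriminatory power in a single battle. Tie margins originate with Nalebuff and Stiglitz (1983), and Feng, Jiao, Kuang, and Lu (2024) study headstarts in team contests.

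## 2 Model

Risk-neutral players $A$ and $B$ simultaneously choose nonnegative efforts in $n\ge3$ battles, at marginal costs $0<c_A\le c_B$. Effort $e$ beats effort $e'$ with probability $e^r/(e^r+e'^r)$, or $1/2$ if both are zero. Battles are independent given efforts. Throughout, $0<r\le1$. Put
$$\kappa=\frac{c_B}{c_A},\qquad t_0=\ln\kappa,\qquad q=\frac1{1+\kappa^r},\qquad p=1-q.$$

**Prize allocation rules.** If $B$ wins $k$ battles, he receives $v(k)\in[0,1]$ and $A$ receives $1-v(k)$, where $v$ is nondecreasing. The rule is *identity-independent*, or *neutral*, if $v(k)+v(n-k)=1$ for all $k$. The identity-dependent problem drops this requirement. The organizer maximizes expected total equilibrium effort $\mathbf{TE}$.

Equilibrium efforts scale with the range $v(n)-v(0)$ (FKL, Section 3), so optimal rules have $v(0)=0$ and $v(n)=1$. We impose this normalization. Every rule is then a convex combination of the *headstart rules* $\mathbf 1\{k\ge j\}$, $j=1,\dots,n$, with weights $a_j=v(j)-v(j-1)$.

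**Payoffs.** Suppose $A$ spends $x$ and $B$ spends $y$, each spreading effort equally over the battles. Unless $x=y=0$, player $B$ wins each battle with probability
$$Q=\frac{qy^r}{px^r+qy^r}=\frac1{1+e^{rt}},\qquad t=t_0+\ln\frac xy .$$
Write $P=1-Q$, $\theta_k=\binom nkQ^kP^{n-k}$, $G_j=\sum_{k\ge j}\theta_k$, and $f_j=rPQ\,G_j'$. These functions of $Q$ satisfy
$$f_j=rjP\theta_j=r(n-j+1)Q\theta_{j-1}=r\sum_{k\ge j}(k-nQ)\theta_k=r\sum_{k<j}(nQ-k)\theta_k. \tag{1}$$

Let $G=\sum_ja_jG_j$ and $f=\sum_ja_jf_j$. The payoffs are $1-G(Q)-x$ and $G(Q)-y$. For either player, $f$ is the derivative of his expected prize with respect to his log expenditure. As functions of $t$, we write $F(t)=1-G(Q)$ and $g(t)=F'(t)=f(Q)$.

## 3 Equilibrium

### 3.1 Reduction and expected outcomes

A strategy is *uniform* if it spreads a possibly random total equally over the battles. FKL show that, for $r\le1$, an equilibrium of the game restricted to uniform strategies is an equilibrium of the full game. They also show that, if such an equilibrium exists, all equilibria are uniform. See their Proposition 1 and, for identity-dependent rules, their Online Appendix A.5.

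**Proposition 1 (Expected outcomes).** *For every rule and every $\kappa>0$, an equilibrium exists and all equilibria are uniform. Moreover:*

*(i) Both players have the same expected expenditure $D>0$. This number and $B$'s expected prize $w$ are the same in all equilibria, and $D\le\min\{w,1-w\}$.*

*(ii) The number $w$ is continuous in the rule and strictly decreasing in $\kappa$.*

*(iii) If $w=D$ at $\kappa$, the same rule induces expenditure $D\kappa/\kappa'$ at every $\kappa'>\kappa$.*

Appendix A.1 gives the proof. Since $\mathbf{TE}=(c_A^{-1}+c_B^{-1})D$, the organizer maximizes $D$, and equilibrium selection is irrelevant.

In equilibrium, $U=x/D$ and $V=y/D$ are independent with mean one. The first-order conditions and $B$'s participation constraint, also derived in Appendix A.1, read
$$\mathbb E[f(Q)\mid U]=DU,\qquad \mathbb E[f(Q)\mid V]=DV,\qquad \mathbb E[G(Q)\mid V]\ge DV. \tag{2}$$
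In particular, the only possible pure equilibrium is FKL's *candidate* $x=y=f(q)=g(t_0)$.

### 3.2 Two bounds on effort

Call a function of $s\in\mathbb R$ *admissible* if it equals $1+\alpha(e^s-1)+\beta(e^{-s}-1)$ with $\alpha,\beta\ge0$ and $3\alpha+\frac32\beta\le1$. Admissible functions form a convex set.

**Lemma 1 (Effort bounds).** *(i) If $\ell\ge0$, $L$ is affine, and $f(Q)+\ell\,QG(Q)/q\le L(Q)$ on $[0,1]$, then $(1+\ell)D\le L(q)$.*

*(ii) If $h$ is admissible and $g(t_0+s)\le Mh(s)$ for all $s$, then $D\le M$.*

*In either part, equality implies that every equilibrium is pure.*

*Proof.* (i) Let $S=pU^r+qV^r$, so that $SP=pU^r$ and $SQ=qV^r$. Multiply the hypothesis by $S$ and use (2):
$$D\big(p\,\mathbb EU^{1+r}+(q+\ell)\,\mathbb EV^{1+r}\big)\le pL(0)\,\mathbb EU^r+qL(1)\,\mathbb EV^r .$$
Since $L\ge0$ and $r\le1$, Jensen's inequality bounds the right side above by $L(q)$. It bounds the left side below by $(1+\ell)D$, strictly unless $U=V=1$ almost surely.

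(ii) Raising $\alpha$ and $\beta$ by the same amount raises $h$, so assume $3\alpha+\frac32\beta=1$. Take expectations over the event $UV>0$, outside which $f(Q)=0$ almost surely. With $H=\frac2{3U}+\frac1{3V}$,
$$h(\ln(U/V))=\big(3\alpha U+\tfrac32\beta V\big)H .$$
Thus $\mathbb E[f/H]\le M$, while (2) gives $\mathbb E[fH]\le D$. By Cauchy–Schwarz, $D^2=(\mathbb Ef)^2\le MD$. Equality requires that $UV>0$ and that $H$ be constant almost surely. Independence then makes $U$ and $V$ constant. ∎

### 3.3 Verifying the candidate

Call a player *regular* if, against a fixed positive expenditure, his marginal expected prize first increases and then decreases in his own expenditure. The increasing part may be empty.

**Lemma 2 (Verification).** *(i) The candidate is an equilibrium if, for some $a\ge0$,*
$$g(t_0+s)\le g(t_0)e^{a|s|}\ \text{ for all } s,\qquad \int_0^\infty e^{-au-r^2(n+1)u^2/8}\,du\ge1 .$$

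*(ii) A regular player is best responding at the candidate if his payoff there is nonnegative. If $f$ is at least his expected prize at one positive level of his expenditure, the same holds at all lower levels.*

*(iii) Both players are regular if $g$ is log-concave. If $a_k+a_{k+1}=1$, then $B$ is regular when $rk\ge1$, and $A$ is regular when $r(n-k)\ge1$.*

Appendix A.2 gives the proof.

## 4 Optimal prize design

### 4.1 Identity-independent prize design

**Definition 1.** For $d\in\{n-1,n-3,\dots\}$ with $d\ge0$, the **tie-margin rule** $d$ awards the prize to a player who leads by more than $d$ victories, and otherwise divides it equally.

This rule puts weight $1/2$ on each of the thresholds $T=(n+1+d)/2$ and $n+1-T$. Its function $g$ is
$$g_d(t)=rT\binom nT\frac{\cosh(drt/2)}{(2\cosh(rt/2))^{n+1}} . \tag{3}$$
Let $\bar g=\max_dg_d$ and
$$R=\int_0^\infty e^{-u-u^2/2}\,du=0.6556\ldots$$

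**Theorem 1 (Tie margins).** *(i) Let $r\le2R/\sqrt{n+4}$. At every cost ratio, the optimal neutral rules are exactly the convex combinations of the tie-margin rules that maximize $g_d(t_0)$. Each has a unique equilibrium, which is pure, with $D=\bar g(t_0)$.*

*(ii) Let $R<c<1$ and $r=2c/\sqrt{n+4}$. For every sufficiently large odd $n$, there is a cost ratio at which $d=0$ alone maximizes $g_d(t_0)$, yet $d=2$ induces strictly more effort.*

Part (i) gives the conclusion of FKL's Theorem 2 on a range of order $n^{-1/2}$. Competing rules in this range may have no pure equilibrium, so comparing candidates does not suffice. The next lemma, proved in Appendix B.1, supplies the missing comparison.

**Lemma 3.** *Let $r\le2R/\sqrt{n+4}$. Then $\bar g(t_0+s)\le\bar g(t_0)e^{R|s|}$ for all $s$. For each $d$, there is an admissible $h_d$ with $g_d(t_0+s)\le\bar g(t_0)h_d(s)$ for all $s$.*

To deduce part (i), note that neutrality means $a_j=a_{n+1-j}$. Every neutral rule is therefore a convex combination of tie-margin rules. Lemmas 3 and 1(ii) give $D\le\bar g(t_0)$. Equality forces pure play and hence $g(t_0)=\bar g(t_0)$, so only maximizing margins can have positive weight. Conversely, any combination of maximizing margins satisfies Lemma 2(i) with $a=R$, because
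$$\int_0^\infty e^{-Ru-r^2(n+1)u^2/8}\,du\ge\int_0^\infty e^{-Ru-R^2u^2/2}\,du=1 .$$
This proves part (i). Appendix B.2 proves part (ii).

With stronger discrimination, effort is limited by the stronger player's option to imitate his rival.

**Theorem 2 (The neutral ceiling).** *(i) Every neutral rule satisfies*
$$D\le b(\kappa):=\frac{\kappa}{4\kappa-2}.$$
*For given $n$ and $r$, a fixed neutral rule attains this bound at no more than one cost ratio.*

*(ii) For every compact interval $J\subset(1,\infty)$, there is $K_J$ with the following property. If $r^2n\ge K_J$ and $\kappa\in J$, some neutral rule has a pure equilibrium with $D=b(\kappa)$. For such $n$ and $r$, a tie-margin rule is therefore optimal at no more than $\lceil n/2\rceil$ cost ratios in $J$.*

For part (i), let $A$ independently copy $B$'s effort distribution. He obtains expected prize $1/2$ at cost $D/\kappa$, so $1-w-D\ge1/2-D/\kappa$. Together with $w\ge D$, this gives the bound, and equality requires $w=D$. By Proposition 1(iii), $\kappa D$ then stays constant at all higher cost ratios, whereas $\kappa b(\kappa)$ strictly increases.

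Appendix B.3 constructs the rule in part (ii). It raises the prize gradually, leaving $B$ indifferent to withdrawal and $A$ indifferent to imitation.

### 4.2 Identity-dependent prize design

**Definition 2.** A **headstart rule with a tie share** has a pivot $k\in\{1,\dots,n-1\}$. It pays $B$ nothing for fewer than $k$ victories, a specified share in $[0,1]$ for exactly $k$, and the whole prize for more than $k$.

Equivalently, $B$ receives $n-2k$ bonus victories, and the organizer chooses the division at a tied score.

Let $N$ be binomial with parameters $(n,q)$, and put
$$m=\lceil nq\rceil-1,\qquad \delta=nq-m,\qquad \varphi=f_{m+1}(q)=r\,\mathbb E(N-nq)^+,\qquad W=G_{m+1}(q).$$
Thus $\varphi=\max_jf_j(q)$ is the candidate expenditure under FKL's headstart, and $W$ is $B$'s candidate prize. Define
$$D_B=\frac{\varphi+r\delta W}{1+r\delta},\qquad D_A=\frac{\varphi+r(1-\delta)(1-W)}{1+r(1-\delta)},\qquad D^*=\min\Big\{\varphi,\,D_A,\,D_B,\,\frac12\Big\}.$$

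**Theorem 3 (Headstarts with a tie share).** *(i) For every $0<r\le1$ and every cost ratio, every rule satisfies $D\le D^*$.*

*(ii) Suppose that $r\le1/2$, or $r=1$, or $nq\notin(1,2]$. Then a headstart rule with a tie share attains $D^*$, so maximal total effort is $(c_A^{-1}+c_B^{-1})D^*$. If $D^*<1/2$, the rule can be chosen to have a pure equilibrium.*

Appendices B.4 and B.5 give the proof. The solution has three regimes. FKL's headstart is optimal as long as both players are willing to pay $\varphi$. When one is not, the organizer raises that player's share at the pivot until he breaks even. When $D^*=1/2$, a share that equalizes expected prizes dissipates the entire prize.

**Example 1.** Let $n=7$ and hold $q=1/3$ fixed. Then $\varphi=1120r/2187$ and $W=939/2187$. Awarding $B$ the prize for three or more victories is optimal up to $r=939/1120\approx0.84$, whereas FKL cover $r\le1/7$. At $r=1$, an optimal rule also pays him $181/896$ for exactly two victories. Each player then spends $1433/2916\approx0.491$.

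The first regime covers all cost ratios on a range of order $n^{-1/2}$.

**Proposition 2 (Ordinary headstarts).** *(i) Let $r\le\big(1+\sqrt{(n+1)/(2\pi)}\big)^{-1}$. At every cost ratio, the optimal rules are exactly the convex combinations of the headstart rules that maximize $f_j(q)$, and they induce $D=\varphi$.*

*(ii) If $r=c/\sqrt n$ with $c>\sqrt{2\pi}$ fixed and $n$ sufficiently large, an ordinary headstart rule is optimal at no more than $n$ cost ratios in $[1,2]$.*

*Proof.* (i) Step 1 of Appendix B.4 shows that Lemma 1(i) applies to every rule with $\ell=0$ and $L(q)\le\varphi$. Hence $D\le\varphi$, and equality requires $f(q)=\varphi$.

Conversely, suppose $f(q)=\varphi$. By (1), $j$ maximizes $f_j(Q)$ only if $j-1\le nQ\le j$. In that case $|d\ln f_j/dt|=r|j-(n+1)Q|\le r$. So $\ln\max_jf_j$ is $r$-Lipschitz in $t$, which gives the first condition of Lemma 2(i) with $a=r$. The standard normal hazard rate at $u\ge0$ is at most $u+\sqrt{2/\pi}$. The reciprocal of the integral in Lemma 2(i) is therefore at most $r+r\sqrt{(n+1)/(2\pi)}\le1$.

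(ii) Uniformly over $\kappa\in[1,2]$, we have $q\to1/2$, and $\varphi$, $D_A$, and $D_B$ tend to $c/\sqrt{8\pi}>1/2$. By Theorem 3, optimal rules eventually have $D=w=1/2$. By Proposition 1(ii), each rule achieves this at no more than one cost ratio. ∎

### 4.3 The cost of neutrality

Let $\rho$ be maximal effort under neutral rules divided by maximal effort under all rules.

**Proposition 3.** *(i) If $r\le2R/\sqrt{n+4}$, then $\rho=\bar g(t_0)/\varphi$, which weakly decreases in $\kappa$.*

*(ii) For each compact interval $J\subset(1,\infty)$, if $r^2n$ is sufficiently large, then $\rho=\kappa/(2\kappa-1)$ for all $\kappa\in J$.*

*Proof.* (i) By Cauchy–Schwarz,
$$\Big(1+\sqrt{\tfrac{n+1}{2\pi}}\Big)^2\le\Big(\tfrac13+\tfrac1{2\pi}\Big)(n+4)<\frac{n+4}{4R^2}.$$
Hence Theorem 1(i) and Proposition 2(i) both apply. The ratio depends only on $n$ and $p$, and FKL's Proposition 7 shows that this function weakly decreases in $p$.

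(ii) Here $q\in[1/(1+\max J),1/2]$, so $\varphi$ is of order $r\sqrt n$. Eventually $nq>2$ and $D_A,D_B\ge\varphi/2\ge1/2$. Theorems 2 and 3 give $\rho=2b(\kappa)$. ∎

## 5 Concluding remarks

FKL's guarantee of pure equilibrium for all rules ends at discriminatory power of order $1/n$. Their prize rules remain optimal at all cost ratios up to order $1/\sqrt n$, and we have identified the leading constant in both design classes.

Three cases remain open. We have not determined the neutral optimum between the ranges of Theorems 1 and 2, beyond what FKL cover for $n=3,4$. When $1/2<r<1$ and $1<nq\le2$, we prove that $D^*$ is attained only if $\varphi\le\min\{W,1-W\}$. The obstacle is that, for $r<1$, a reward for a single victory can be pursued profitably with very little effort. Finally, for $r>1$ the reduction to uniform strategies used here is unavailable.

## Appendix A. Proofs for Section 3

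### A.1 Proof of Proposition 1

Consider uniform strategies with expenditures in $[0,1]$, since larger expenditures yield negative payoffs. Simon and Zame (1990) prove the following. If action sets are compact metric spaces and the payoff correspondence is bounded and upper hemicontinuous with nonempty, convex, compact values, then some measurable selection has a mixed equilibrium. Our payoffs are discontinuous only at $x=y=0$, so an equilibrium exists for some division of the prize at that point.

Under any division, at most one player has an atom at zero. Otherwise, a player who receives less than the whole prize at the origin would gain from a small positive expenditure. The division therefore affects only a deviation to zero by a player without such an atom. That deviation earns no more than the limit of small positive expenditures. The profile is thus an equilibrium for the actual division too, and FKL's reduction applies.

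Since $f$ is bounded, we may differentiate expected payoffs at positive expenditures. This gives $x=\mathbb E[f\mid x]$ and $y=\mathbb E[f\mid y]$ almost surely. Both equalities also hold at an atom at zero, because $f(0)=f(1)=0$. Hence $\mathbb Ex=\mathbb Ey=D$, and $D>0$ because the players cannot both choose zero. Almost every equilibrium action earns a nonnegative payoff. This gives (2) and $D\le\min\{w,1-w\}$.

Now take an equilibrium $(x,y)$ at $(v,\kappa)$ and an independent equilibrium $(x',y')$ at $(v',\lambda\kappa)$. Let $A$ deviate to $sx'$ in the first game, and let $B$ deviate to $(\lambda/s)y$ in the second. Both deviations produce the same distribution of $Q$. Adding the two incentive constraints and minimizing over $s>0$ gives
$$w-w'\le\max_k|v(k)-v'(k)|+2\sqrt{\lambda DD'}-D-D'. \tag{4}$$
The same inequality holds with the games exchanged and $\lambda$ replaced by $1/\lambda$.

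For $\lambda=1$, these inequalities give $|w-w'|+(\sqrt D-\sqrt{D'})^2\le\max_k|v(k)-v'(k)|$. This proves invariance across equilibria and continuity. For $v=v'$ and $\lambda>1$, the exchanged inequality gives
$$w'-w\le2\sqrt{DD'/\lambda}-D-D'<0. \tag{5}$$
If $w=D$, then (5) and $D'\le w'$ imply $D'\le D/\lambda$. Adding (4) and (5) gives $D+D'\le(\lambda^{1/2}+\lambda^{-1/2})\sqrt{DD'}$, which implies $D'\ge D/\lambda$. ∎

### A.2 Proof of Lemma 2

(i) The integral condition forces $a<1$. Multiplying one's expenditure by $e^s>1$ therefore raises one's prize by at most $g(t_0)(e^s-1)$, which is the additional cost.

Next, $g$ is a positive sum of exponentials divided by $\cosh^{n+1}(rt/2)$, so $(\ln g)''\ge-r^2(n+1)/4$. The hypothesis also gives $|(\ln g)'(t_0)|\le a$. Multiplying expenditure by $e^{-s}$, with $0<s\le\infty$, thus lowers the payoff by at least
$$g(t_0)\int_0^s\big(e^{-au-r^2(n+1)u^2/8}-e^{-u}\big)\,du .$$
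The integrand is first positive and then negative, and its integral over $(0,\infty)$ is nonnegative. Every partial integral is therefore nonnegative.

(ii) Let $\Pi(x)$ be the player's expected prize at own expenditure $x$. The function $f-\Pi=x\Pi'-\Pi$ starts at zero and has derivative $x\Pi''$. It rises until the peak of $\Pi'$ and then falls, strictly so by analyticity. This proves the second assertion. It also shows that a candidate with nonnegative payoff lies beyond the peak. The only other possible local maximum of the payoff is then $x=0$, which earns zero.

(iii) The marginal prizes are proportional to $g(t)e^{-t}$ and $g(t)e^{t}$, which are single-peaked if $g$ is log-concave. This covers ordinary headstarts. If $a_k,a_{k+1}>0$, put $o=Q/P$. Then $B$'s marginal prize is proportional to $o^{k-1/r}(1+\beta o)/(1+o)^{n+1}$ for some $\beta>0$. Its derivative has the sign of
$$(k-1/r)(1+\beta o)(1+o)+\beta o(1+o)-(n+1)o(1+\beta o).$$
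If $rk\ge1$, this concave quadratic is nonnegative at zero. It therefore changes sign at most once on $o>0$, from positive to negative. The argument for $A$ is symmetric. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 3

Each $g_d$ is even. For $t\ge0$, put $z=rt/2$, $\tau=\tanh z$, and
$$\sigma_d(t)=(\ln g_d)'(t)=\tfrac r2\,[\,d\tanh(dz)-(n+1)\tau\,].$$
With $k=d+1$, equation (3) gives
$$\frac{g_{d+2}}{g_d}=\frac{n-k}{n+k}\cdot\frac{1+\tau\tanh kz}{1-\tau\tanh kz}.$$
Hence
$$g_{d+2}-g_d\ \text{ has the sign of }\ n\tau\tanh(kz)-k. \tag{6}$$

**Step 1: slopes of the envelope.** We claim that, if $d$ maximizes $g_d(t)$, then
$$-R\le\sigma_d(t)\le r/2,\qquad\text{and }\ \sigma_d(t)>0\ \text{ only if }\ z\ge n^{-1/2}. \tag{7}$$

If $d\le1$, then $\sigma_d\le0$. If $d\ge2$, then (6) gives $d-1\le n\tau\tanh((d-1)z)$. Thus $d\le n\tau+1$, so $\sigma_d\le r/2$. Since $\tanh((d-1)z)\le(d-1)\tau$, we also have $z\ge\tau\ge n^{-1/2}$.

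For the lower bound, (6) gives $k\ge n\tau\tanh kz$, which also holds when $k=n$. Put $\mu=n\tau\cosh z/\cosh kz\le n\tau$. As $\sinh kz\ge k\sinh z$, we obtain $\mu\tau\le1$, and hence $\mu^2\le n$. Substituting $d\ge n\tau\tanh kz-1$ yields
$$(n+1)\tau-d\tanh dz\le\frac{\mu}{\cosh dz}+\tanh dz+\tau\le\sqrt{\mu^2+1}+\tau .$$
The square of the last expression is at most $\mu^2+1+\tau^2+2\sqrt{1+\tau^2}\le\mu^2+3+2\tau^2$. This is at most $n+4$ if $\tau^2\le1/2$. Otherwise it is at most $\tau^{-2}+3+2\tau^2\le6$. Therefore $\sigma_d\ge-\frac r2\sqrt{n+4}\ge-R$.

This proves (7). Almost everywhere, $(\ln\bar g)'$ equals $\sigma_d$ for a maximizing $d$, so the first assertion of the lemma follows.

**Step 2: admissible majorants.** Fix any $d$, and write $M=\bar g(t_0)$ and $s=t-t_0$. For $a\ge a'>0$, the ratio $\tanh(at)/\tanh(a't)$ is nonincreasing in $t>0$, because $u/\sinh u$ decreases. Hence $\chi(t)=\sigma_d(t)/\tau$ is nonincreasing, with limit $\frac r2(d^2-n-1)$ at zero. Ratios at $t=0$ are understood as limits.

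*Suppose $\chi(t_0)\le0$.* Then $\sigma_d\ge\sigma_d(t_0)$ on $[0,t_0]$ and $\sigma_d\le\sigma_d(t_0)$ on $[t_0,\infty)$. With $\gamma=\min\{R,-\sigma_d(t_0)\}$, we have
$$g_d(t)\le Me^{-\gamma s}\le M[1+\gamma(e^{-s}-1)].$$
For $t\ge0$, the first inequality follows by integrating $\sigma_d$, except when $\gamma=R$ and $t<t_0$, where Step 1 supplies it. Evenness extends it to $t<0$. The bracket is admissible because $R<2/3$.

*Suppose $\chi(t_0)>0$.* Then $d^2>n+1$. Put $\nu=\min\{1,rd/2\}$ and
$$\xi(t)=\frac{\sigma_d(t)}{\tanh\nu t}=\frac r2\Big[d-\frac{(n+1)\tau}{\tanh dz}\Big]\frac{\tanh dz}{\tanh\nu t}.$$
The bracket and the final ratio are nonincreasing, and the ratio is positive. So $\xi$ is nonincreasing while positive and stays nonpositive afterwards.

Let $\gamma=\min\{\xi(t_0),2r/3\}$. Then $\gamma\le\nu$, and $\gamma\le1/3$ because $r\le2R/\sqrt7<1/2$. If $z\ge n^{-1/2}$, then $\nu t=\min\{t,dz\}\ge1$ and $\tanh\nu t>3/4$. Thus (7) implies $(\ln\bar g)'\le\frac{2r}3\tanh\nu t$ for almost all $t\ge0$. It follows that
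$$g_d(t)\le M\Big(\frac{\cosh\nu t}{\cosh\nu t_0}\Big)^{\gamma/\nu}.$$
On $[0,t_0]$, this comes from $\xi\ge\gamma$. Beyond $t_0$, it comes from $\xi\le\gamma$ if $\gamma=\xi(t_0)$, and from the envelope bound otherwise. Both sides are even, so it holds for all $t$.

The ratio in parentheses equals $\omega e^{\nu s}+(1-\omega)e^{-\nu s}$ for some $\omega\in[0,1]$. Applying $u^a\le1+a(u-1)$, first with $a=\gamma/\nu$ and then with $a=\nu$, gives
$$g_d(t)\le M[1+\gamma\omega(e^s-1)+\gamma(1-\omega)(e^{-s}-1)].$$
The bracket is admissible because $\gamma\le1/3$. ∎

### B.2 Proof of Theorem 1(ii)

For $d\in\{0,2\}$, $g_d$ is an even, log-concave density. Let $F_d$ be its distribution function. By (3) and Stirling's formula, $g_d$ converges pointwise to the centered normal density with variance $c^{-2}$. By Scheffé's lemma, $F_d$ converges too.

The limiting hazard rate is $c\sqrt{2/\pi}<1$ at zero and $c/R>1$ at $1/c$. Fix $t_0\in(0,1/c)$ at which it exceeds one. At $t_0$ we have $n\tau^2\le c^2t_0^2<1$, so (6) makes $d=0$ the unique maximizer.

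For large $n$, the nondecreasing hazard rate $g_d/(1-F_d)$ equals one at some $t_d^*\in(0,t_0)$. This point maximizes $e^t(1-F_d(t))$. At cost ratio $e^{t_d^*}$, the candidate gives $B$ zero and $A$ a positive payoff, so it is an equilibrium by Lemma 2(ii)–(iii). By Proposition 1(iii), expenditure at cost ratio $e^{t_0}$ is
$$e^{-t_0}\max_{t>0}e^t(1-F_d(t)).$$
For $t>0$, we have $F_0-F_2=\frac12(\theta_{(n-1)/2}-\theta_{(n+1)/2})>0$. Expenditure is therefore strictly higher under $d=2$. ∎

### B.3 Proof of Theorem 2(ii)

Write $b=b(\kappa)$. The profile $x=y=b$ is an equilibrium if, for all $t$,
$$F^-(t):=1-be^{t_0-t}\ \le\ F(t)\ \le\ 1-2b+be^{t-t_0}=:F^+(t). \tag{8}$$
Indeed, the bounds coincide at $t_0$, and they cap the deviation payoffs of $B$ and $A$ at $0$ and $1-2b$. Note that $F^+(0)=1/2$.

Suppose no $K_J$ exists. Then (8) fails for all neutral rules along a sequence with $r^2n\to\infty$ and $\kappa\to\kappa_*\in J$. We construct rules that eventually satisfy it.

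**Step 1: a target.** In this step, take $\kappa=\kappa_*$. For $t\ge0$, put
$$\Lambda(t)=\max\{F^-(t),1-F^+(-t)\},\qquad F_*(t)=\min\{1,\tfrac12(\Lambda(t)+F^+(t))\},$$
and set $F_*(-t)=1-F_*(t)$. On $t\ge0$, $\Lambda$ is increasing, below one, and strictly below $F^+$ except at $0$ and $t_0$. Also $F^+(t)<1-F^-(-t)$ there, since $b\kappa>1/2$.

Thus $F_*$ is nondecreasing and satisfies (8). It touches $F^+$ only at $0$ and $t_0$, and $F^-$ only at $t_0$. Near these two points it equals $\frac12+\frac b\kappa\sinh t$ and $1-b+b\sinh(t-t_0)$, respectively. Smooth its finitely many corners, preserving monotonicity, symmetry, and the strict inequalities. Choose $t_1$ so large that, for $t\ge t_1$, we have $F_*(t)=1$, $F^+(t)>2$, and $F^-(-t)<-1$.

**Step 2: approximation.** Let $\eta$ be smooth and constant on each of $t\ge t_1$ and $t\le-t_1$. Put $\tilde\eta(Q)=\eta(r^{-1}\ln(P/Q))$, and let $\mathcal B\eta=\sum_k\tilde\eta(k/n)\theta_k$ be its Bernstein polynomial.

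The $j$th derivative of $\tilde\eta$ is $O(r^{-j})$. The $j$th $Q$-derivative of $\mathcal B\eta$ is $\frac{n!}{(n-j)!}\mathbb E[\Delta^j\tilde\eta(Z/n)]$, where $\Delta$ is the forward difference with step $1/n$ and $Z$ is binomial $(n-j,Q)$. It therefore differs from $\tilde\eta^{(j)}$ by $O(r^{-j-1}n^{-1/2})$. Since $d^jQ/dt^j=O(r^j)$, the difference $\mathcal B\eta-\eta$ and its first two $t$-derivatives are uniformly $O(1/(r\sqrt n))$.

Choose three smooth odd functions $\eta_i$, compactly supported where $F_*'>0$, whose vectors $(\eta_i'(0),\eta_i(\ln\kappa_*),\eta_i'(\ln\kappa_*))$ are linearly independent. Along the sequence, we can then solve a linear system for coefficients $\varepsilon_i\to0$ such that $\eta=F_*+\sum_i\varepsilon_i\eta_i$ and $F=\mathcal B\eta$ satisfy
$$F'(0)=b/\kappa,\qquad F(t_0)=1-b,\qquad F'(t_0)=b .$$
Eventually $\eta$ is nondecreasing. Then $v(k)=1-\tilde\eta(k/n)$ is a neutral rule that generates $F$, and $F(0)=1/2$.

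**Step 3: verification.** At the contact points, $F$ matches the relevant bounds in value and slope. Its second derivative there tends to zero, while $F^+$ has positive and $F^-$ negative second derivative. So (8) eventually holds on fixed neighborhoods of these points. Uniform convergence gives it on the rest of $[-t_1-1,t_1+1]$.

For the tails, let $j$ be the least count with $r^{-1}\ln((n-j)/j)<t_1$, so that $1-F\le G_j$. As a function of $t$, $G_j$ is the survival function of a log-concave density and is therefore log-concave. By Chebyshev's inequality, it tends to one at $t_1-1$ and to zero at $t_1+1$. Its logarithmic slope beyond $t_1+1$ is thus eventually below $-1$. Hence $e^t(1-F(t))\to0$ uniformly on $t\ge t_1+1$. This gives (8) on the right tail. On the left tail, symmetry gives $F\to0$ uniformly, while $F^-<0$ and $F^+>1-2b$, which is bounded away from zero.

This contradiction proves attainment. The last assertion follows from part (i), since there are $\lceil n/2\rceil$ tie-margin rules. ∎

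### B.4 Proof of Theorem 3(i)

The argument uses only $0<q<1$, $0\le m\le n-1$, and $\delta=nq-m\in[0,1]$. We may therefore exchange the players. Doing so replaces $(q,m,\delta,W,D_B)$ by $(p,n-m-1,1-\delta,1-W,D_A)$ and preserves $\varphi$. Since $D\le1/2$, it suffices to prove $D\le\varphi$ in general and $D\le D_B$ when $D_B<\min\{\varphi,1/2\}$.

We use two published facts about binomial distributions. An integer mean is a median (Kaas and Buhrman, 1980), so $G_j(j/n)\ge1/2\ge G_{j+1}(j/n)$. A unique median lies within $\ln2$ of the mean (Hamza, 1995).

For a function $h$ on $[0,1]$, let $\widehat h$ be the least value of $L(q)$ over affine $L\ge h$. This number is convex in $h$. With $\Psi=f+\ell QG/q$, Lemma 1(i) says
$$D\le\widehat f,\qquad(1+\ell)D\le\widehat\Psi. \tag{9}$$

We also need a **tangent test**. Let $h=\sum_{k=0}^{n+1}h_kQ^kP^{n+1-k}$ satisfy $h(q)=h'(q)=0$ and $h_k\le0$ for $k\notin\{m,m+1\}$. Then $h\le0$. Indeed, $h/(Q^mP^{n+1-m})$ is concave in $Q/P$, and its value and slope vanish at $q/p$. In applying the test, note that a nonnegative affine function has nonnegative coefficients in this basis.

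**Step 1: $\widehat f_j\le\varphi$ for every $j$.** The function $f_j/P=rj\theta_j$ peaks at $j/n$. Call its maximum $\mu_j$. Since $f_j=f_{j+1}$ at $j/n$, we have $\mu_j\le\mu_{j+1}$. Also, $f_{m+1}/P$ increases on $[m/n,q]$. Hence
$$\widehat f_j\le p\mu_m\le\varphi\quad(j\le m),\qquad \widehat f_j\le q\mu'\le\varphi\quad(j\ge m+2). \tag{10}$$
The second statement is the mirror image of the first, with $\mu'$ the value of $f_{m+1}/Q$ at $(m+1)/n$.

The tangents at $q$ to $f_{m+1}$ and, for $m\ge1$, to $f_m$ are
$$\varphi\Big[\delta\frac Pp+(1-\delta)\frac Qq\Big],\qquad f_m(q)\Big[(1+\delta)\frac Pp-\delta\frac Qq\Big]. \tag{11}$$
The first is nonnegative, so the tangent test gives $\widehat f_{m+1}=\varphi$. Thus $D\le\varphi$.

**Step 2: thresholds other than $m+1$.** Assume from now on that $D_B<\min\{\varphi,1/2\}$. Then $\delta>0$ and $W<D_B<\varphi$. Since $G_m(q)>1/2>W$, the unique median of $N$ is $m$, and $\delta<0.7$. By (1), $\varphi>W$ excludes $m=0$ and $m=n-1$. Put
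$$\ell=r\delta,\qquad C=(1+\ell)D_B=\varphi+\ell W=f_m(q)+\ell G_m(q).$$

Define $\psi_j=qf_j/Q+\ell G_j$ and $\zeta_j=pf_j/P+\ell G_j$, so that $\Psi_j=Q\psi_j/q$. From (1),
$$\psi_j'=rG_j'\Big[\frac{q(j-1)}Q-m\Big],\qquad \psi_j-\psi_{j-1}=-r\theta_{j-1}\Big[\frac{q(j-1)}Q-m\Big], \tag{12}$$
$$\zeta_j'=rG_j'\Big[n-m-\frac{p(n-j)}P\Big],\qquad \zeta_j-\zeta_{j+1}=r\theta_j\Big[n-m-\frac{p(n-j)}P\Big].$$
All brackets are nonincreasing in $Q$. Hence $\psi_{m+1}$ and $\zeta_m$ peak at $q$, with value $C$. For $j\ge m+2$, we have $\psi_j\le\psi_{j-1}$ at the peak of $\psi_j$. For $j<m$, we have $\zeta_j\le\zeta_{j+1}$ at the peak of $\zeta_j$. By induction,
$$\psi_j\le C\quad(j\ge m+1),\qquad\zeta_j\le C\quad(j\le m). \tag{13}$$

Evaluating $\zeta_m$ at $m/n$ and $\psi_{m+1}$ at $(m+1)/n$ shows that $p\mu_m$ and $q\mu'$ are at most $C-\ell/2\le D_B$. With (10) and (13), this gives
$$\widehat f_j\le D_B\quad(j\ne m+1),\qquad\widehat\Psi_j\le C\quad(j\ge m+1). \tag{14}$$

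For $j\le m$, let the *paired rule* $j$ put weight $1-\delta$ on threshold $j$ and weight $\delta$ on threshold $m+1$. Steps 3 and 4 show that every paired rule satisfies both $\widehat f\le D_B$ and $\widehat\Psi\le C$.

**Step 3: the paired rule $m$.** Mark its functions with $\circ$. We first show that $G^\circ(q)\ge1/2$. Regard $G^\circ(q)=(1-\delta)G_m(q)+\delta G_{m+1}(q)$ as a function of $\delta\in[0,1]$, with $q=(m+\delta)/n$. Its derivative is $\theta_m(q)\,\delta(\delta-p)/(npq)$. It is therefore minimized at $\delta=p$, that is, at $(n+1)q=m+1$. There it equals the probability that a binomial $(n+1,q)$ variable reaches its integer mean, which is at least $1/2$.

Consequently $f^\circ(q)=C-\ell G^\circ(q)\le D_B$. By (11), the tangent to $f^\circ$ is nonnegative, since its coefficient on $Q/q$ is $\delta(1-\delta)(\varphi-f_m(q))$. The tangent test gives $\widehat{f^\circ}=f^\circ(q)\le D_B$.

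Next, $\Psi_m=P\zeta_m/p+\ell(Q/q-P/p)G_m$. Its tangent at $q$ is therefore
$$L_m=f_m(q)P/p+\ell G_m(q)Q/q .$$
The tangent to $\Psi^\circ$ is $L^\circ=(1-\delta)L_m+\delta CQ/q$, and $L^\circ(q)=C$. Moreover,
$$\Psi^\circ-L^\circ=f^\circ-\ell\frac Qq(1-G^\circ)-(1-\delta)f_m(q)\frac Pp-\delta\big[f_m(q)-r(1-G_m(q))\big]\frac Qq .$$
The square bracket is nonnegative by the last expression in (1). The tangent test gives $\Psi^\circ\le L^\circ$.

**Step 4: the paired rules $j<m$.** Here $m\ge2$ and $i:=n-m\ge2$. We have
$$\ln\frac{\theta_m((m-1)/n)}{\theta_m(q)}=\int_{-1}^\delta\frac u{m+u}\,du+\int_{-1}^\delta\frac u{i-u}\,du .$$
The first integral is negative, because $u/(m+u)\le u/m$. So is the second, because $iu/(i-u)\le2u/(2-u)$ and
$$\int_{-1}^{0.7}\frac u{2-u}\,du=2\ln\frac3{1.3}-1.7<0 .$$
Thus $\mu_{m-1}=rm\,\theta_m((m-1)/n)\le f_m(q)/p$, and
$$f_j\le f_m(q)P/p . \tag{15}$$
The paired rule $j$ therefore has $\widehat f\le(1-\delta)f_m(q)+\delta\varphi=f^\circ(q)\le D_B$.

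For $Q\ge q$, equation (12) gives $\Psi_j\le\Psi_m$, so the paired rule has $\Psi\le\Psi^\circ\le L^\circ$. For $Q\le q$, put $\omega=pQ/(qP)\in[0,1]$. Add $\omega$ times the inequality $P\zeta_j/p\le CP/p$ to $1-\omega$ times (15). The result is $\Psi_j\le L_m$. Since $\Psi_{m+1}\le CQ/q$, we again have $\Psi\le L^\circ$. Thus $\widehat\Psi\le C$.

**Step 5: arbitrary rules.** Subtract multiples of paired rules from the weights $(a_j)$ until no weight remains on $m+1$, or none remains on thresholds $j\le m$. In the first case, (14) and convexity give $\widehat f\le D_B$. In the second, they give $\widehat\Psi\le C$. Either way, (9) yields $D\le D_B$. ∎

### B.5 Proof of Theorem 3(ii)

We first record a tail estimate:
$$f_{k+1}(Q)\le rk\,G_{k+1}(Q)\qquad\text{if }2\le k\le nQ<n. \tag{16}$$
To see this, put $i=n-k$. Then $P\le i/(i+2)$ and $\theta_{k+2}/\theta_{k+1}\ge(i-1)/(2i)$, where $\theta_{n+1}=0$. Hence
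$$\frac{f_{k+1}}{rG_{k+1}}\le\frac{(k+1)P}{1+\theta_{k+2}/\theta_{k+1}}\le k\,\frac{3i^2}{3i^2+5i-2}\le k .$$

**Case 1: $\varphi\le\min\{W,1-W\}$.** Here $D^*=\varphi$. The headstart rule $m+1$ attains it in a pure equilibrium, by Lemma 2(ii)–(iii).

By (1), $\varphi\le r(m+1)\min\{W,1-W\}$. So Case 1 includes $m=0$, and also $m=1$ with $r\le1/2$. In the remaining cases, the hypothesis of the theorem therefore gives either $m\ge2$, or $m=r=1$.

**Case 2: $\varphi>\min\{W,1-W\}$ and $D^*<1/2$.** Exchange the players if necessary so that $W\le1/2$. This does not lower $m$, because originally $m<n/2$. As in Step 2 above, $\varphi>W$ implies $1\le m\le n-2$.

We have $W<D_B\le\varphi$ and $D_A\ge\min\{\varphi,1/2\}$. Hence $D^*=D_B<1/2\le G_m(q)$. Choose pivot $m$ and the tie share for which $G(q)=D_B$. Since $f(q)+r\delta G(q)=(1+r\delta)D_B$ for every share, $f(q)=D_B$. Both candidate payoffs are nonnegative.

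By (1), $1<\varphi/W\le r(n-m)$. Also $rm\ge1$, by (16) if $m\ge2$ and trivially if $r=1$. Both players are regular, so the candidate is an equilibrium.

**Case 3: $\varphi>\min\{W,1-W\}$ and $D^*=1/2$.** Let $j=\min\{m,2\}$, so that $np\ge nq>j$.

*A rule with $w=1/2$.* With $o=Q/P$,
$$1-G_j\le\frac{j}{2(n-j)o}\le\frac{q}{2po}.$$
For $j=1$, the first inequality follows from $1+\binom n2o^2\ge(n-2)o$ and the binomial expansion of $(1+o)^n$. For $j=2$, it follows in the same way from
$$1+\tbinom n3o^3\ge3\big[\tfrac12\tbinom n3\big]^{2/3}o^2\ge\tfrac12n(n-3)o^2 .$$

Under headstart rule $j$, let $B$ deviate to the constant expenditure $D$. His expected cost is unchanged, and his expected prize is at least $1-\mathbb EU^r/2\ge1/2$. Thus $w\ge1/2$. Symmetrically, $w\le1/2$ under rule $n+1-j$. By continuity, some headstart rule with a tie share and a pivot $k\in[j,n-j]$ has $w=1/2$. Fix this rule, and define $Q_0$ by $G(Q_0)=1/2$.

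If $j=1$, then $r=1$ and both players are regular. If $j=2$, then
$$f(Q_0)\le\tfrac r2\min\{k,n-k\}. \tag{17}$$
Indeed, if $nQ_0\ge k$, then (1) and (16) give $f\le rkG$ at $Q_0$. If $nQ_0<k$, then (1) gives $f\le rk(1-G)$ there. The bound involving $n-k$ is symmetric.

*Suppose $f(Q_0)\le1/2$.* Consider the cost ratio $\kappa_0>0$ with $Q_0=1/(1+\kappa_0^r)$. Both candidate payoffs are nonnegative there, so a regular player is best responding.

If $rk<1$, hold the rule and $Q_0$ fixed and raise the power to $1/k$. Then $B$ is regular and, by (17), still earns a nonnegative payoff, so he is best responding. Multiplying his winning odds by $Y$ changes his prize by an amount independent of $r$. It changes his cost by $Q_0(1-Q_0)G'(Q_0)\,r(Y^{1/r}-1)$, which is nonincreasing in $r$. He is therefore best responding at the original power too. The same argument applies to $A$.

Thus $w=1/2$ at $\kappa_0$. Proposition 1(ii) forces $\kappa_0=\kappa$, so $G(q)=1/2$ and $D=f(q)$. Since $G_m(q)\ge1/2\ge G_{m+2}(q)$, the rule can be written with pivot $m$ or $m+1$. With pivot $m$, we have $f(q)=(1+r\delta)D_B-r\delta/2\ge1/2$. With pivot $m+1$, the same conclusion follows from $D_A\ge1/2$. Hence $D=1/2$.

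*Suppose $f(Q_0)>1/2$.* Both players are regular, by (17) or because $r=1$. Lemma 2(ii) gives $f\ge G$ for $Q\le Q_0$ and $f\ge1-G$ for $Q\ge Q_0$.

Each player earns $1/2-D$. Suppose this is positive. An atom at zero would earn zero, since the rival then has none, so neither player has one. Expected payoffs are then continuous and vanish at zero expenditure. The lowest support points $\underline x$ and $\underline y$ are therefore positive best responses.

If $Q(\underline x,\underline y)\le Q_0$, then $Q(x,\underline y)\le Q_0$ almost surely. The first-order condition at $\underline y$ gives
$$\underline y=\mathbb E f(Q(x,\underline y))\ge\mathbb E G(Q(x,\underline y)),$$
so $B$ earns at most zero. If $Q(\underline x,\underline y)\ge Q_0$, the same argument applies to $A$. This contradiction proves $D=1/2$. ∎
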